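\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\ET}{{\rm E}_{\mathcal T}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\LQ}{\mathcal{LQ}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{A short proof of the central limit theorem for the linear-quadratic form when either $N$ or $T$ is large}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{15truecm}
{\bf Abstract.}
We revisit the central limit theorem on which Su and Zhu (2024) base their inference for the panel ARMA--GARCH model. It concerns a linear-quadratic form in $N$ independent martingale difference sequences of length $T$, with weights of bounded row and column sums. Two examples show that the theorem is false as printed, so we give a short proof of a corrected version. When $N\to\infty$, the missing hypothesis is a Lindeberg condition on the diagonal of the form, and it is necessary. When $N$ is fixed, we further require that the variance does not depend on the remote past, and this is necessary given the Lindeberg condition. The proof uses no formula for the variance, no ergodicity, no mixed-moment condition, and no smoothness of the weights.
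\end{minipage}
\end{center}

\section{Introduction}

Linear-quadratic forms are basic to dynamic panel analysis, since the least squares score takes this shape once the fixed effects are concentrated out. Let $v_i=(v_{i1},\dots,v_{iT})'$ hold the disturbances of unit $i$, and let $V=(v_1',\dots,v_N')'$. The form is
\begin{equation}\label{lq}
\LQ=V'MV+b'V,
\end{equation}
where the matrix $M$, with blocks $M_{ij}=[m_{ij,ts}]$, and the vector $b$ are non-random and may depend on $N$ and $T$.

Earlier central limit theorems (CLTs) for (\ref{lq}) fall into two groups. The first treats independent variables; see de Jong (1987), Kelejian and Prucha (2001), and, for panels, Yu et al.\ (2008). Koles\'ar et al.\ (2026) allow independent clusters, under rate conditions on their sizes. The second group treats one dependent series; see Wu and Shao (2007) and Giraitis et al.\ (2017). Theorem 3.2 of Su and Zhu (2024), hereafter SZ, joins the two settings, and SZ base the asymptotics of their estimators on it. That theorem is our subject; we do not re-derive the expansions of the estimators. We make three contributions.

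First, we show that the printed statement cannot be proved. It fails for $N=1$, and it fails for a different reason when $N=T\to\infty$.

Second, we give a short proof of the corrected statement. We start from the usual martingale representation, as in Kelejian and Prucha (2001), which Koles\'ar et al.\ (2026) also use cluster by cluster. The simplification is that we never compute the moments of its conditional variance. When $N\to\infty$, this variance is a constant, plus a linear term controlled by Bessel's inequality, plus another form of type (\ref{lq}), so a crude bound suffices. When $N$ is fixed, it is a polynomial in which each observation carries bounded weight, so one counting argument handles all its terms. The proof of SZ is in supplementary materials that were not available to us, and our comparison is therefore by ingredients. We dispense with their variance formula, their four mixed-moment conditions, ergodicity, and their three conditions on the diagonal blocks.

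Third, we prove converses, which show that the two corrections lose no case in which the printed conclusion is true, apart from one long-memory case with fixed $N$ (Remark \ref{rem_gap}). We also verify the corrections under primitive conditions, including the GARCH disturbances that motivated SZ.

Section \ref{sec_form} gives the conditions and the counterexamples. Section \ref{sec_clt} states the CLT and its converses, Section \ref{sec_prim} treats primitive conditions, and Section \ref{sec_con} concludes. The whole proof of the CLT is in Appendix \ref{app_main}. Appendices \ref{app_conv} and \ref{app_cor} prove the complements.

In what follows, $C$ is a constant free of $N$ and $T$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $L_q$-norm. The letters $k,l$ denote \emph{sites} $(i,t)$, numbered $1,\dots,NT$ as in $V$, so that $V=[V_k]$ and $M=[m_{kl}]$. A matrix is \emph{bounded} if its absolute row and column sums are at most $C$. Products of bounded matrices are bounded, and $|Ax|\le C|x|$ for bounded $A$. We put $\mu=\E(\LQ)$ and $\sigma^2=\Var(\LQ)$. An array $\{Z_r\}$ is \emph{Lindeberg} if $\sum_r\E(Z_r^21\{|Z_r|>\varepsilon\sigma\})=o(\sigma^2)$ for every $\varepsilon>0$.

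\section{The form and its conditions}\label{sec_form}

\subsection{The conditions}

Let $\mathcal G_i^t$ be the $\sigma$-field generated by $\{v_{is}\}_{s\le t}$. We keep the following hypotheses of SZ.

\begin{cond}\label{c1}
$M$ is bounded and $\max_k|b_k|\le C$.
\end{cond}

\begin{cond}\label{c2}
The sequences $\{v_{it}\}_{t\in\mathbb Z}$, $i\ge1$, are independent. Each is strictly stationary with $\E(v_{it}\mid\mathcal G_i^{t-1})=0$, and $\sup_i\|v_{it}\|_{4+\delta}<\infty$ for some $\delta>0$.
\end{cond}

\begin{cond}\label{c3}
$\sigma^2\ge cNT$ for some $c>0$.
\end{cond}

Put $\omega_i=\E(v_{it}^2)$, $h_{it}=\E(v_{it}^2\mid\mathcal G_i^{t-1})$, and $\varsigma_{i,t,s}=\Cov(v_{it}^2,v_{is}^2)$. The remaining hypotheses of SZ are listed below. We read their bounds and limits as uniform in $i$ and $t$, which is the reading most favorable to the printed theorem.
\begin{itemize}
\item[(S1)] The sums $a_{it}=\sum_{s\ne t}(m_{ii,tt}m_{ii,ss}+m_{ii,ts}^2+m_{ii,ts}m_{ii,st})\varsigma_{i,t,s}$ are bounded. So are three weighted sums of the moments $\E(v_{it}^2v_{is}v_{ir})$, $\E(v_{it}^3v_{is})$, and $\E(v_{it}^2v_{is})$, with $t,s,r$ distinct.
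\item[(S2)] Each unit is ergodic.
\item[(S3)] For each unit, either $h_{it}=\omega_i$, or $M_{ii}$ satisfies
\begin{itemize}
\item[(a)] $\sum_tm_{ii,tt}^2=o(T)$;
\item[(b)] $\sum_{t\ge r+2}|m_{ii,t,t-r}-m_{ii,t-1,t-1-r}|=o(T)$ for each $r\ge1$;
\item[(c)] $T^{-1}\sum_{|t-s|\ge\chi}m_{ii,ts}^2\to0$ as $T,\chi\to\infty$.
\end{itemize}
\end{itemize}
Theorem 3.2 of SZ asserts that Conditions \ref{c1}--\ref{c3} and (S1)--(S3) imply
\begin{equation}\label{clt}
(\LQ-\mu)/\sigma\stackrel{d}{\longrightarrow}N(0,1)
\end{equation}
when either $N$ or $T$ tends to infinity. By passing to subsequences, it is enough to study two regimes: $N\to\infty$ with $T$ arbitrary, and $N$ fixed with $T\to\infty$.

\subsection{Two counterexamples}

Let $\{\epsilon_{it}\}$ be independent symmetric signs, independent of all other variables below. The last three sums in (S1) vanish in both examples by symmetry.

\begin{exa}\label{ex1}
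Take $N=1$, let $U$ be uniform on $\{0,1\}$, and set
\[
v_{1t}=\epsilon_{1t}1\{t+U\text{ is even}\},\qquad M=0,\qquad b_{1t}=1\{t\text{ is even}\}.
\]
The sequence is a stationary martingale difference. It is ergodic, being a function of the product of an i.i.d.\ shift and an ergodic rotation. Since $\sigma^2=\lfloor T/2\rfloor/2$, all the hypotheses hold. However, $\LQ=\mu=0$ on $\{U=1\}$, so (\ref{clt}) fails.

The first alternative in (S3) does not help. Given $U$, let the $v_{1t}$ be independent, standard normal if $t+U$ is even and symmetric signs otherwise. Take $b=0$ and $M$ diagonal with $m_{11,tt}=1\{t\text{ is even}\}$. Then $h_{1t}=1$, $a_{1t}=0$, and $\sigma^2=\lfloor T/2\rfloor$, but again $\LQ=\mu$ on $\{U=1\}$.
\end{exa}

This obstruction is of a familiar kind. For weighted sums of martingale differences, Peligrad and Utev (1997) already work with a pairwise mixing property. The next example shows that mixing of each unit is not enough either.

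\begin{exa}\label{ex2}
Take $N=T$. Let $\{\xi_{it}\}_t$, $i\ge1$, be independent stationary Markov chains on $\{0,1\}$. At each step, chain $i$ is redrawn from the Bernoulli$(1/i)$ law with probability $1/i$, and otherwise it stays put. Set
\[
v_{it}=i^{1/8}\xi_{it}\epsilon_{it},\qquad M=T^{-1/4}I_{NT},\qquad b=0.
\]
Then $\E(v_{it}^8)=1$ and $\varsigma_{i,t,s}=i^{-1/2}(1-1/i)^{1+|t-s|}$, whence $0\le a_{it}\le2(i/T)^{1/2}\le2$. Conditions \ref{c1}--\ref{c2} and (S2)--(S3) are immediate. For $T\ge4$, the units $i\ge T/2$ give
\[
\sigma^2=T^{-1/2}\sum_{i,t,s}\varsigma_{i,t,s}\ge\tfrac12T^2(1-2/T)^T\ge T^2/32,
\]
so Condition \ref{c3} holds. But $\LQ\ge0$ and $\mu=T^{3/4}\sum_{i\le T}i^{-3/4}\le4T$. Hence $(\LQ-\mu)/\sigma\ge-4\sqrt{32}$ for every $T\ge4$, and (\ref{clt}) fails.
\end{exa}

\section{The asymptotics of the form}\label{sec_clt}

The predictable part of the diagonal of unit $i$ is
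\[
R_i=\sum_{t=1}^Tm_{ii,tt}(h_{it}-\omega_i).
\]
The remote past of unit $i$ is $\mathcal T_i=\bigcap_t\mathcal G_i^t$, and $\mathcal T$ is the $\sigma$-field generated by $\mathcal T_1,\dots,\mathcal T_N$. We replace (S1)--(S3) by two conditions:
\begin{gather}
\{R_i\}_{i\le N}\text{ is Lindeberg};\tag{L}\\
\Var(\LQ\mid\mathcal T)/\sigma^2\stackrel{p}{\longrightarrow}1.\tag{V}
\end{gather}
Condition (L) is automatic if the conditional variances are constant, or if $M$ has zero diagonal. It is also automatic if $T$ is bounded and $N\to\infty$, by (\ref{mom}) below. Condition (V) is needed only for fixed $N$. It is automatic if each $\mathcal T_i$ is trivial, as it is for causal functions of i.i.d.\ innovations.

\begin{thm}\label{thm_main}
Assume Conditions \ref{c1}--\ref{c3} and {\rm(L)}. Then (\ref{clt}) holds if either
\begin{itemize}
\item[(i)] $N\to\infty$, with $T$ arbitrary; or
\item[(ii)] $N$ is fixed, $T\to\infty$, and {\rm(V)} holds.
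\end{itemize}
\end{thm}

Next, we show that the two conditions are forced by the conclusion.

\begin{thm}\label{thm_conv}
Assume Conditions \ref{c1}--\ref{c3} and (\ref{clt}).
\begin{itemize}
\item[(i)] If $N\to\infty$ and {\rm(S1)} holds, then {\rm(L)} holds.
\item[(ii)] If $N$ is fixed, $T\to\infty$, and {\rm(L)} holds, then {\rm(V)} holds.
\end{itemize}
\end{thm}

Thus, when $N\to\infty$, Theorem \ref{thm_main} proves the assertion of SZ in every case in which it is true. The same holds for fixed $N$ under (L). Criteria related to (V) appear in the conditional CLT of Dedecker and Merlev\`ede (2002).

\begin{rem}\label{rem_gap}
We make no claim when $N$ is fixed and (L) fails. By the proof of Corollary \ref{cor_sz}, this can happen under (S3) only if the autocovariances of some $\{v_{it}^2\}$ are not absolutely summable. For $M$ proportional to the identity, the question is then whether the partial sums of a long-memory sequence are asymptotically normal, and Conditions \ref{c1}--\ref{c3} do not decide it.
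\end{rem}

\section{The asymptotics under primitive conditions}\label{sec_prim}

\subsection{The repaired theorem of SZ}

To check (S1), SZ offer two sufficient conditions in their display (3.2). The first is
\begin{equation}\label{suff}
\sup_{i,t}\sum_{s\ne t}|m_{ii,ss}\varsigma_{i,t,s}|\le C.
\end{equation}
Recall that a unit is \emph{weakly mixing} if $\sum_{t=1}^T|\Cov(g_0,g_t)|=o(T)$ for every bounded function $g_0$ of its path, where $g_t$ is the shift of $g_0$. The printed theorem becomes true once (S1) is replaced by (\ref{suff}) and, for fixed $N$, ergodicity is replaced by weak mixing.

\begin{cor}\label{cor_sz}
Assume Conditions \ref{c1}--\ref{c3} and {\rm(S3)}, and assume (\ref{suff}) for the units with non-constant $h_{it}$. Then (\ref{clt}) holds if $N\to\infty$. It also holds for fixed $N$ and $T\to\infty$ if either
\begin{itemize}
\item[(i)] each unit is weakly mixing; or
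\item[(ii)] each unit is ergodic, $b=0$, and $M$ is symmetric and block diagonal, with blocks satisfying {\rm(a)--(c)}.
\end{itemize}
\end{cor}

\subsection{The panel GARCH specification}

Let $v_{it}$ be the stationary causal solution of
\begin{equation}\label{garch}
v_{it}=\sqrt{h_{it}}\,\epsilon_{it},\qquad h_{it}=\varpi_i+\sum_{r=1}^P(\tau_rv_{i,t-r}^2+\nu_rh_{i,t-r}),
\end{equation}
where the $\epsilon_{it}$ are now any i.i.d.\ variables with mean zero and variance one, $\varpi_i>0$, $\tau_r,\nu_r\ge0$, and $\sum_r(\tau_r+\nu_r)<1$.

\begin{cor}\label{cor_garch}
Assume Conditions \ref{c1}--\ref{c3} and (\ref{garch}). Then (\ref{clt}) holds if $N\to\infty$. It also holds if $N$ is fixed, $T\to\infty$, and each $M_{ii}$ satisfies {\rm(a)}.
\end{cor}

So the corrections cost nothing in the panel GARCH setting. When $N\to\infty$, the corollary even covers the within-group sum of squares, which (a) excludes.

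\section{Conclusion}\label{sec_con}

The CLT of SZ needs a Lindeberg condition on the diagonal and, for fixed $N$, a condition on the remote past. With these in place, it follows from the martingale CLT and one concentration estimate in each regime. The remaining hypotheses of SZ serve only as ways of checking the two conditions.

\appendix

\section{Proof of Theorem \ref{thm_main}}\label{app_main}

We may take $\delta\le2$. Put $p=2+\delta/2\in(2,3]$. An array with $\sum_r\|Z_r\|_p^p=o(\sigma^p)$ is Lindeberg, and termwise sums and differences of Lindeberg arrays are Lindeberg. Besides the reverse martingale convergence theorem, we use two classical facts about martingale differences $(Z_r,\mathcal F_r)$.
\begin{itemize}
\item[(F1)] For $q\ge2$, $\|\sum_rZ_r\|_q^2\le C_q\sum_r\|Z_r\|_q^2$. This is Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10) followed by Minkowski's.
\item[(F2)] If the array is Lindeberg and $\sigma^{-2}\sum_r\E(Z_r^2\mid\mathcal F_{r-1})\stackrel{p}{\longrightarrow}1$, then $\sigma^{-1}\sum_rZ_r\stackrel{d}{\longrightarrow}N(0,1)$. See Hall and Heyde (1980, Corollary 3.1); no nesting of filtrations is needed for a constant limit.
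\end{itemize}

\subsection{The decomposition}

Let $\Lambda$ be the strictly lower triangular matrix with entries $\lambda_{kl}=m_{kl}+m_{lk}$ for $l<k$. It is bounded. Define
\[
z=b+\Lambda V,\qquad X_k=V_kz_k+m_{kk}(V_k^2-h_k).
\]
Then
\begin{equation}\label{dec}
\LQ-\mu=\sum_kX_k+\sum_iR_i.
\end{equation}
Let $\mathcal F_k$ be generated by $\mathcal G_1^0,\dots,\mathcal G_N^0$ and $V_1,\dots,V_k$. Since the units are independent, $V_k$ and $X_k$ are martingale differences for $\mathcal F_k$. Minkowski's inequality gives $\|z_k\|_{2p}\le C$, and therefore
\begin{equation}\label{mom}
\|X_k\|_p\le C,\qquad\|R_i\|_p\le CT.
\end{equation}
The $X_k$ are orthogonal, and the $R_i$ are independent and centered. Hence \emph{every} form satisfying Conditions \ref{c1}--\ref{c2} obeys
\begin{equation}\label{crude}
\Var(\LQ)\le CNT^2.
\end{equation}

\subsection{The case $N\to\infty$}

Group (\ref{dec}) by units as $\sum_iY_i$, where $Y_i=R_i+\sum_tX_{it}$. By (F1), $\|Y_i-R_i\|_p\le C\sqrt T$, so $\sigma^{-p}\sum_i\|Y_i-R_i\|_p^p\le CN^{1-p/2}\to0$. Thus
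\begin{equation}\label{equiv}
\{Y_i\}\text{ is Lindeberg if and only if (L) holds.}
\end{equation}
Let $\Lambda^\circ$ be $\Lambda$ with its diagonal blocks set to zero, and let $w=\Lambda^\circ V=(w_1',\dots,w_N')'$. Then $Y_i=Q_i+v_i'w_i$, where $Q_i$ is a centered function of $v_i$, and $w_i$ depends only on $v_1,\dots,v_{i-1}$. So the $Y_i$ are martingale differences for the $\sigma$-fields $\mathcal H_i$ generated by $v_1,\dots,v_i$. With $\gamma_i=\E(Q_iv_i)$ and $\gamma=(\gamma_1',\dots,\gamma_N')'$,
\begin{equation}\label{cv}
\sum_i\E(Y_i^2\mid\mathcal H_{i-1})=\sum_i\E(Q_i^2)+2\gamma'\Lambda^\circ V+\sum_i\omega_i|w_i|^2.
\end{equation}
This sum has mean $\sigma^2$, so $\sum_i\E(Q_i^2)\le\sigma^2$. The entries of $v_i$ are orthogonal, so Bessel's inequality gives $|\gamma_i|^2\le\omega_i\E(Q_i^2)$. Hence the middle term of (\ref{cv}) has variance at most $C|\gamma|^2\le C\sigma^2$.

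The last term of (\ref{cv}) is a quadratic form in $V$ with the bounded matrix $(\Lambda^\circ)'\Var(V)\Lambda^\circ$. By (\ref{crude}), its variance is at most $CNT^2\le C\sigma^4/N$. Both variances are $o(\sigma^4)$, and (F2) gives (\ref{clt}).\qed

\subsection{The case of fixed $N$}

Write $\ET$ for $\E(\cdot\mid\mathcal T)$. Given $\mathcal T$, the units remain independent, and $\ET$ agrees with $\E(\cdot\mid\mathcal T_i)$ on functions of unit $i$.

By (L), $\sum_i\E(R_i^2)\le N\varepsilon^2\sigma^2+o(\sigma^2)$ for every $\varepsilon>0$, so $\|\sum_iR_i\|_2=o(\sigma)$. By (\ref{mom}), $\{X_k\}$ is Lindeberg. Its conditional variance is
\begin{equation}\label{W}
W=\sum_k\E(X_k^2\mid\mathcal F_{k-1})=\sum_k\big(h_kz_k^2+2m_{kk}\pi_kz_k+m_{kk}^2\kappa_k\big),
\end{equation}
where $\pi_{it}=\E(v_{it}^3\mid\mathcal G_i^{t-1})$ and $\kappa_{it}=\E(v_{it}^4\mid\mathcal G_i^{t-1})-h_{it}^2$. Since $\mathcal T\subset\mathcal F_0$, we have $\Var(\sum_kX_k\mid\mathcal T)=\ET W$. The Cauchy--Schwarz inequality then gives
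\begin{equation}\label{VW}
\|\Var(\LQ\mid\mathcal T)-\ET W\|_1=o(\sigma^2),\qquad\E W=\sigma^2+o(\sigma^2).
\end{equation}
By (V), (\ref{VW}), and the lemma below, $W/\sigma^2\stackrel{p}{\longrightarrow}1$. So (F2) gives (\ref{clt}).\qed

\begin{lem}\label{lem_W}
Under Conditions \ref{c1}--\ref{c2} with $N$ fixed, $\|W-\ET W\|_1=o(T)$.
\end{lem}

\begin{proof}
In (\ref{W}), clip each $V_l$, $h_k$, $\pi_k$, and $\kappa_k$ to $[-K,K]$, and call the result $\bar W$. These variables belong to finitely many stationary sequences in $L_4$, $L_2$, $L_{4/3}$, and $L_1$, respectively. By the H\"older and Minkowski inequalities, $\sup_T\|W-\bar W\|_1/T\to0$ as $K\to\infty$. It therefore suffices to treat $\bar W$ for fixed $K$.

Multiplying out gives $\bar W=\sum_\xi c_\xi\xi$, where each monomial $\xi$ is a product of at most three clipped variables. By Condition \ref{c1}, the monomials involving any given site have total weight $\sum|c_\xi|\le C$. Call two monomials \emph{$\chi$-close} if they involve sites of a common unit less than $\chi$ periods apart. Then $\sum|c_\xi c_{\xi'}|$ is at most $CT\chi$ over the $\chi$-close pairs, and at most $CT^2$ over all pairs. Hence
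\[
\|\bar W-\ET\bar W\|_2^2\le C_KT\chi+CT^2\rho(\chi),
\]
where $\rho(\chi)$ is the supremum of $\|\Cov(\xi,\xi'\mid\mathcal T)\|_1$ over all pairs of monomials, at any times, that are not $\chi$-close.

It remains to show that $\rho(\chi)\to0$. We use, conditionally on $\mathcal T$, the standard argument that a trivial tail implies mixing of all orders. Take any sequence of such pairs with $\chi\to\infty$. Along a subsequence, each of the at most six factors has a fixed type and unit, and each time difference between factors is constant or tends to $\pm\infty$. Group the factors of each unit into clusters with constant time differences. No cluster meets both $\xi$ and $\xi'$, and the product over a cluster is a time shift of one fixed bounded variable.

Let $\zeta$ be the product over the latest cluster of unit $i$, and let $u$ be the last time in the other clusters of that unit, if there are any. Stationarity and reverse martingale convergence give
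\[
\|\E(\zeta\mid\mathcal G_i^u)-\ET\zeta\|_1\to0.
\]
The other clusters of unit $i$ are $\mathcal G_i^u$-measurable, so $\zeta$ splits off from them under $\ET$, with an error $o(1)$ in $L_1$. By induction and the conditional independence of the units, $\ET$ of any product of clusters factorizes up to $o(1)$. Applying this to $\xi\xi'$, $\xi$, and $\xi'$ gives $\|\Cov(\xi,\xi'\mid\mathcal T)\|_1\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm_conv}}\label{app_conv}

Fix a real $\theta$ and put $f(y)=1+\im\theta y-e^{\im\theta y}$. The next lemma is a version of the principle of conditioning (Jakubowski, 1986; see also El Machkouri et al., 2018, Lemma A.4). We include the known stopping argument.

\begin{lem}\label{lem_poc}
Let $(Z_r,\mathcal F_r)_{r\le n}$ be a martingale difference array. Put $s_r=\E(Z_r^2\mid\mathcal F_{r-1})$ and $\psi_r=\E(f(Z_r)\mid\mathcal F_{r-1})$. Suppose that $\sum_r\E s_r\le C$, $\max_rs_r\stackrel{p}{\longrightarrow}0$, and $\sum_r\psi_r-\Psi\stackrel{p}{\longrightarrow}0$, where $\Psi$ is $\mathcal F_0$-measurable and ${\rm Re}\,\Psi\ge0$. Then $\E e^{\im\theta\sum_rZ_r}-\E e^{-\Psi}\to0$.
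\end{lem}

\begin{proof}
We have $1-\psi_r=\E(e^{\im\theta Z_r}\mid\mathcal F_{r-1})$ and $|\psi_r|\le\theta^2s_r/2$. So $\Pi_r=\prod_{j\le r}(1-\psi_j)$ is predictable, $|\Pi_r|$ is non-increasing, and
\[
|\Pi_n-e^{-\sum_r\psi_r}|\le\sum_r|\psi_r|^2\stackrel{p}{\longrightarrow}0.
\]
It follows that $\E|\Pi_n-e^{-\Psi}|\to0$ and $|\Pi_n|\ge e^{-\theta^2\sum_rs_r/2}-o_p(1)$.

For $0<\varepsilon<1$, the last $r\ge0$ with $|\Pi_r|\ge\varepsilon$ is a stopping time $\tau$. The variable $G=e^{\im\theta\sum_{r\le\tau}Z_r}/\Pi_\tau$ satisfies $|G|\le1/\varepsilon$ and $\E(G\mid\mathcal F_0)=1$. Moreover, $|G\Pi_n|\le1$, and $G\Pi_n=e^{\im\theta\sum_rZ_r}$ when $|\Pi_n|\ge\varepsilon$. Thus
\[
|\E e^{\im\theta\sum_rZ_r}-\E e^{-\Psi}|\le2{\rm P}(|\Pi_n|<\varepsilon)+\varepsilon^{-1}\E|\Pi_n-e^{-\Psi}|.
\]
Pass to the limit along the array, and then let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of (i)]
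Let $\Delta_i=\sum_tm_{ii,tt}(v_{it}^2-\omega_i)$. Since $\Delta_i-R_i$ is a sum of martingale differences,
\begin{equation}\label{RD}
\E(R_i^2)\le2\E(\Delta_i^2)+C\sum_tm_{ii,tt}^2.
\end{equation}
By (S1), $\E(\Delta_i^2)=\sum_ta_{it}+O(T)\le CT$. Hence $\E(Q_i^2)\le\E(Y_i^2)\le CT$. Put $q_i=Q_i/\sigma$ and $u_i=v_i'w_i/\sigma$. Then $\|q_i\|_2\le CN^{-1/2}$, and (F1) gives $\|u_i\|_p\le CN^{-1/2}$. In particular, $\max_is_i\stackrel{p}{\longrightarrow}0$ for the array $(Y_i/\sigma,\mathcal H_i)$.

Let $\alpha=2-4/p\in(0,1)$. Since $|f''(y)-\theta^2|\le C|y|^\alpha$,
\[
f(q_i+u_i)=f(q_i)+f'(q_i)u_i+\tfrac12\theta^2u_i^2+O\big(u_i^2(|q_i|+|u_i|)^\alpha\big).
\]
By H\"older's inequality, the remainder has $L_1$-norm at most $CN^{-1-\alpha/2}$. Therefore, up to $o(1)$ in $L_1$,
\[
\sum_i\psi_i=\sum_i\E f(q_i)+\sigma^{-2}\tilde\gamma'\Lambda^\circ V+\tfrac12\theta^2\sigma^{-2}\sum_i\omega_i|w_i|^2,
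\qquad\tilde\gamma_i=\sigma\E\{f'(q_i)v_i\}.
\]
As $|f'(y)|\le\theta^2|y|$, Bessel's inequality gives $|\tilde\gamma_i|^2\le C\E(Q_i^2)$. The two variance bounds following (\ref{cv}) now show that $\sum_i\psi_i$ is within $o_p(1)$ of its mean $\Psi=\sum_i\E f(Y_i/\sigma)$.

Apply Lemma \ref{lem_poc} to $\{Y_i/\sigma\}$, and also to independent variables with the same marginal laws. The same $\Psi$ serves for both, so (\ref{clt}) makes the independent sum asymptotically standard normal. Its variances add to one and their maximum tends to zero. By the Lindeberg--Feller theorem, $\{Y_i\}$ is Lindeberg, and (\ref{equiv}) gives (L).
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\Gamma=\Var(\LQ\mid\mathcal T)/\sigma^2$. By (\ref{VW}) and Lemma \ref{lem_W}, $W/\sigma^2-\Gamma\stackrel{p}{\longrightarrow}0$. Also, $|f(y)-\theta^2y^2/2|\le C|y|^p$ and $\sum_k\E|X_k/\sigma|^p\to0$. So Lemma \ref{lem_poc} applies to $(X_k/\sigma,\mathcal F_k)$ with $\Psi=\theta^2\Gamma/2$. Together with (\ref{clt}), it gives $\E e^{-x\Gamma}\to e^{-x}$ for all $x\ge0$. Hence $\E(e^{-\Gamma}-e^{-1})^2\to0$, which is (V).
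\end{proof}

\section{Proofs of the corollaries}\label{app_cor}

\begin{proof}[Proof of Corollary \ref{cor_sz}]
If $h_{it}$ is constant, then $R_i=0$. Otherwise, (\ref{RD}), (\ref{suff}), and (a) give $\E(R_i^2)\le C\sum_t|m_{ii,tt}|=o(T)$. This proves (L) and settles the case $N\to\infty$. For fixed $N$, (\ref{VW}) reduces (V) to showing that $\sum_k\{\ET(X_k^2)-\E(X_k^2)\}$ is $o(T)$ in $L_1$.

(i) Let $g_t$ be the shifts of an integrable function of a weakly mixing unit. If the weights $c_t$ are independent of that unit and $\|c_t\|_2\le C$, then
\begin{equation}\label{wm}
\Big\|\sum_{t=1}^Tc_t(g_t-\E g_t)\Big\|_1=o(T).
\end{equation}
Indeed, we may clip $g_t$, and the second moment is then at most $C\sum_{t,s}|\Cov(g_t,g_s)|=o(T^2)$.

Write $X_k=X_k^\circ+V_k(\Lambda^\circ V)_k$, so that $X_k^\circ$ involves only one unit. With $g_k=\ET(V_k^2)$, conditional independence and orthogonality give
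\[
\ET(X_k^2)=\ET\{(X_k^\circ)^2\}+\sum_l(\lambda_{kl}^\circ)^2g_kg_l.
\]
In the last term, $k$ and $l$ lie in different units, and
\[
g_kg_l-\E(g_kg_l)=(g_k-\E g_k)g_l+(g_l-\E g_l)\E g_k.
\]
After summing over $k$ and $l$, (\ref{wm}) handles both parts.

For the first term, fix a unit and drop its index. Write $X_t^\circ=X_t^\chi+v_tu_t$, where $u_t=\sum_{s\le t-\chi}\lambda_{ts}v_s$. For fixed $\chi$, $\ET\{(X_t^\chi)^2\}$ is a combination of finitely many stationary integrable sequences with bounded non-random coefficients, so (\ref{wm}) applies. It remains to show that $d_t=\ET\{(X_t^\circ)^2-(X_t^\chi)^2\}$ satisfies
\[
\lim_{\chi\to\infty}\limsup_{T\to\infty}T^{-1}\sum_t\|d_t-\E d_t\|_1=0.
\]
Under (c), this follows from $\|d_t\|_1\le C\|u_t\|_4\le C(\sum_{s\le t-\chi}\lambda_{ts}^2)^{1/2}$, which uses (F1). If instead $h_t=\omega$, then
\[
d_t=\omega^2\sum_{s\le t-\chi}\lambda_{ts}^2+2m_{tt}\sum_{s\le t-\chi}\lambda_{ts}\ET(v_t^3v_s).
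\]
The first sum is non-random. Since $\ET v_s=0$, we have $\|\ET(v_t^3v_s)\|_1\le C\|\E(v_t^3\mid\mathcal G^s)-\ET(v_t^3)\|_{4/3}$, which tends to zero as $t-s\to\infty$.

(ii) Now $\Lambda^\circ=0$, and (\ref{wm}) is needed only for the coefficients of $\ET\{(X_t^\chi)^2\}$. By (a), (b), and symmetry, these satisfy $\sum_t|c_t-c_{t-1}|=o(T)$. For such weights, replacing $g_t$ by the average of $g_t,\dots,g_{t+r-1}$ changes the sum in (\ref{wm}) by $o(T)$ in $L_1$, for each fixed $r$. Letting $r\to\infty$, we obtain (\ref{wm}) from the ergodic theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_garch}]
The variables $\eta_{it}=v_{it}^2-h_{it}$ are $L_p$-bounded martingale differences, and (\ref{garch}) reads
\[
h_{it}-\omega_i=\sum_r(\tau_r+\nu_r)(h_{i,t-r}-\omega_i)+\sum_r\tau_r\eta_{i,t-r}.
\]
Hence $h_{it}-\omega_i=\sum_{r\ge1}c_r\eta_{i,t-r}$, with summable coefficients that do not depend on $i$. By (F1) and Minkowski's inequality, $\|R_i\|_p^2\le C\sum_tm_{ii,tt}^2$. This gives (L) when $N\to\infty$ and when (a) holds. Kolmogorov's zero-one law makes $\mathcal T$ trivial, so (V) holds too.
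\end{proof}

\end{document}
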